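\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,microtype}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\MM}{\mathfrak M}
\newcommand{\one}{\mathbf 1}

\title{\textbf{When Greedy Sampling Is Optimal: The Minimax Regret of KL-Regularized Contextual Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
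\maketitle

\begin{abstract}
We determine the minimax regret of KL-regularized contextual bandits with regularization parameter $\eta$ and a model class of size $N\ge e^{2\eta}$. For reward feedback, Wang, Hong and Wang recently proved the eluder-dimension-free bound $O(\eta e^{2\eta}\log T\log(NT))$. We show that greedy sampling from a posterior mean has expected regret
\[
O\!\left(\frac{e^\eta-1-\eta}{\eta\log(e^2+\eta)}\,\log N\right)
\]
for every horizon $T$, and that no algorithm improves on this sampler by more than a universal constant in the worst case. We also find the exact worst-case rate of the original least-squares sampler, which has a factor $e^\eta-1$ and grows logarithmically with $T$. For preference feedback, we prove matching horizon-free upper and lower bounds. For large $\eta$, the optimal coefficient of $\log N$ is of order $e^\eta/(\eta\log\eta)$ with rewards, $e^\eta/(\eta^2\log\eta)$ with general preferences, and $e^\eta/\eta$ with Bradley--Terry preferences.
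\end{abstract}

\section{Introduction}

A KL penalty toward a reference policy is a standard part of learning from rewards and from human preferences, and it changes the statistics of the problem. With a penalty of weight $1/\eta$, regret can be logarithmic in the horizon $T$. This was shown for optimistic algorithms under reward feedback (RF) by \citet{zhao2025}, and for greedy algorithms under preference feedback (PF) by \citet{wu2025}. Both bounds scale with an eluder dimension of the model class.

\citet{wang2026} removed that dimension. Their main theorem states that sampling from the Gibbs policy of a least-squares (LS) estimate, over any class of $N$ reward functions, has regret
\begin{equation}\label{eq:old}
O\!\left(\eta e^{2\eta}\log T\,\log\frac{NT}{\delta}\right)
\end{equation}
with probability $1-\delta$. They obtain the same rate for the Bradley--Terry (BT) model, and the rate with $e^{3\eta}$ in place of $e^{2\eta}$ for the general preference (GP) model. They give no lower bound, so it is unclear which factors in \eqref{eq:old} are due to the analysis, which to the algorithm, and which to the problem. We therefore ask:

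\begin{quote}
\emph{What is the best regret that can be guaranteed in terms of $\eta$, $N$ and $T$ alone, and does a greedy algorithm attain it?}
\end{quote}

We answer this question up to universal constants for $N\ge e^{2\eta}$, at all horizons under RF and at long horizons under PF. Our upper bounds need no condition on $N$. Table~\ref{tab:rates} summarizes the following contributions.

\begin{itemize}
\item Under RF, greedy sampling from a posterior mean has regret bounded uniformly in $T$ (Theorem~\ref{thm:rf}). A lower bound for all algorithms shows that it is minimax optimal for every $\eta$ and every $T$ (Theorem~\ref{thm:minimax}).
\item For the unmodified algorithm of \citet{wang2026}, we replace $\eta e^{2\eta}$ by $e^\eta-1$ and remove one logarithm of $T$. We also show that the resulting bound is tight (Theorem~\ref{thm:ls}), so the minimax rate requires a change of estimator.
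\item Under the GP and BT models, we prove horizon-free upper bounds for greedy sampling and matching lower bounds (Theorems~\ref{thm:gp} and~\ref{thm:bt}). The three feedback models have three different minimax rates.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Setting & \citet{wang2026} & This paper (upper and lower bound)\\
\midrule
RF, LS sampler & $\eta e^{2\eta}\log T\log(NT)$ & $e^\eta\log N\,\log\bigl(1+T/(e^\eta\log N)\bigr)$\\
RF, minimax & $\eta e^{2\eta}\log T\log(NT)$ & $e^\eta\log N/(\eta\log\eta)$\\
GP, minimax & $\eta e^{3\eta}\log T\log(NT)$ & $e^\eta\log N/(\eta^2\log\eta)$\\
BT, minimax & $\eta e^{2\eta}\log T\log(NT)$ & $e^\eta\log N/\eta$\\
\bottomrule
\end{tabular}
\caption{Order of the expected regret for $\eta\ge2$. The lower bounds hold under the conditions on $N$ and $T$ stated in the theorems. For $\eta\le2$, all three minimax rates are $\eta\log N$.}
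\label{tab:rates}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the models. Section~\ref{sec:rf} treats reward feedback and Section~\ref{sec:pf} treats preference feedback. Full proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{Contextual Bandits.}
Reductions from contextual bandits to online regression are due to \citet{foster2020} for the square loss and to \citet{foster2021} for the logarithmic loss. Our horizon-free bounds follow this pattern, with the Gibbs policy as the rule that turns predictions into actions. The estimators are classical: the Bayesian mixture \citep{cesa2006} and the tempered posterior \citep{zhang2006}. One step in our analysis of the LS sampler adapts the burn-in argument of \citet{xie2023}.

Our minimax lower bounds hide one informative hypothesis in one of many batches of actions. This design comes from lower bounds for bandits with expert advice. \citet{ito2024} uses it against learners that choose before seeing the current advice, and \citet{chase2025} treat general learners by means of an adaptive adversary. We need general learners and i.i.d.\ contexts together, and we handle them by a uniform lower-tail bound on likelihood ratios.

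\paragraph{KL-Regularized Bandits and RL.}
The closest work is \citet{wang2026}, whose setting we adopt and whose bounds are the best eluder-dimension-free guarantees we know of. Logarithmic bounds that involve an eluder-type quantity appear in \citet{zhao2025}, \citet{wu2025}, \citet{nan2026} and \citet{pedramfar2026}. \citet{hong2026} allow misspecification, \citet{lee2026} study bilinear preferences, and \citet{kim2026} study how on-policy sampling improves coverage. \citet{kang2026} proves bounded regret for greedy methods under a margin condition, for a different criterion that scores only the top-ranked action.

Lower bounds for online and offline multi-armed problems are studied by \citet{ji2026a,ji2026b}. Costs exponential in $\eta$ are known for particular passive algorithms \citep{xie2025,nan2026} and for the number of samples drawn from the reference policy \citep{foster2025}. Our minimax lower bounds concern regret, apply to every algorithm, and match the upper bounds jointly in $\eta$ and $N$.

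\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $N_{\mathcal F}=|\mathcal F|$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only. Throughout,
\[
\psi(z):=e^z-1-z,\qquad \lambda:=\frac1{\log(e^2+\eta)}\in(0,\tfrac12),\qquad \kappa:=\lambda\,\psi(\eta).
\]
The Bernoulli likelihood is $\ell(p,1):=p$ and $\ell(p,0):=1-p$. For $\alpha\in(0,1)$ and $r,f\in[0,1]$, we use the Hellinger-type divergence
\[
D_\alpha(r,f):=1-r^{1-\alpha}f^\alpha-(1-r)^{1-\alpha}(1-f)^\alpha .
\]

\subsection{KL-Regularized Contextual Bandits with Reward Feedback}

In round $t$, the learner uses its past observations to choose a policy $\pi_t$ over a finite action set $\A$. A fresh context $x_t\in\X$ is drawn from a distribution $d$, and the learner plays $a_t\sim\pi_t(\cdot\mid x_t)$. It receives a reward $r_t\in[0,1]$ whose mean, given the past and $(x_t,a_t)$, is $R^\star(x_t,a_t)$. The learner knows $\eta>0$, a reference policy $\pref$ of full support, and a finite class $\R$ of functions $\X\times\A\to[0,1]$.

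\begin{assumption}[Reward Realizability]\label{as:r}
$R^\star\in\R$.
\end{assumption}

\paragraph{Learning objective.}
The value of a policy and the regret are
\[
J(\pi):=\E_{x\sim d,\,a\sim\pi}\Big[R^\star(x,a)-\frac1\eta\log\frac{\pi(a\mid x)}{\pref(a\mid x)}\Big],
\qquad
\Reg_{\rm RF}(T):=\sum_{t=1}^T\Big(\max_\pi J(\pi)-J(\pi_t)\Big).
\]
When the context is fixed, we drop it from the notation. The Gibbs policy of a score $f:\A\to[0,1]$ is $\pi_f:=\pref e^{\eta f}/Z_f$, where $Z_f:=\E_{\pref}e^{\eta f}$. For a score $r$ and a distribution $\pi$ on $\A$, put
\begin{equation}\label{eq:g}
g_r(\pi):=\eta^{-1}\KL(\pi,\pi_r)=\eta^{-1}\log Z_r-\E_\pi r+\eta^{-1}\KL(\pi,\pref).
\end{equation}
Hence $\pi_{R^\star}$ maximizes $J$, and the regret of round $t$ is $\E_{x\sim d}\,g_{R^\star(x,\cdot)}(\pi_t(\cdot\mid x))$.

\begin{definition}[Minimax Regret]
Let
\[
\MM_{\rm RF}(\eta,N,T):=\sup_{(\X,\A,d,\pref,\R):\,N_\R\le N}\ \inf_{\text{learner}}\ \sup_{R^\star\in\R,\ \text{reward laws}}\E\,\Reg_{\rm RF}(T).
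\]
The quantities $\MM_{\rm GP}$ and $\MM_{\rm BT}$ are defined in the same way for the models below.
\end{definition}

\subsection{KL-Regularized Contextual Bandits with Preference Feedback}

Under PF, the learner again chooses a policy $\pi_t$. After seeing $x_t$, it submits a pair $(a_t^1,a_t^2)$ and observes $y_t\sim\Ber(P^\star(x_t,a_t^1,a_t^2))$. As in \citet{wu2025} and \citet{wang2026}, regret is charged to $\pi_t$ only.

\subsubsection{General Preference Model}

The learner knows a finite class $\mathcal P$ of functions $\X\times\A^2\to[0,1]$ that are reciprocal, meaning that $P(x,a,a')+P(x,a',a)=1$.

\begin{assumption}[GP Realizability]\label{as:p}
$P^\star\in\mathcal P$.
\end{assumption}

\paragraph{Learning objective.}
A policy in an argument of $P$ denotes averaging over that argument. The regularized game of \citet{munos2024} and \citet{ye2024} has payoff
\[
J_{\rm GP}(\pi,\pi'):=\E_{x\sim d}\big[P^\star(x,\pi,\pi')-\eta^{-1}\KL(\pi,\pref\mid x)+\eta^{-1}\KL(\pi',\pref\mid x)\big]
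\]
and value $1/2$. The regret is $\Reg_{\rm GP}(T):=\sum_{t\le T}\big(\frac12-\min_{\pi'}J_{\rm GP}(\pi_t,\pi')\big)$. For a reciprocal $P$, the equilibrium policy is the solution at each context of $\pi=\pi_f$ with $f=P(\cdot,\pi)$. It exists by Brouwer's theorem, and this equation is the only property of it that we use.

\subsubsection{Bradley--Terry Model}

In this model \citep{bradley1952}, $P^\star(x,a,a')=\sigma(R^\star(x,a)-R^\star(x,a'))$ with $\sigma(z)=1/(1+e^{-z})$, and Assumption~\ref{as:r} holds. The regret $\Reg_{\rm BT}(T)$ is given by the same formula as $\Reg_{\rm RF}(T)$.

\section{KL-Regularized Contextual Bandits with Reward Feedback}\label{sec:rf}

\begin{algorithm}[t]
\caption{\texttt{RF-BGS}}\label{alg:rf}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\R,\eta,\pref$
\FOR{$t=1,2,\dots$}
\STATE Form the probability weights $w_t(R)\propto\prod_{i<t}\ell(R(x_i,a_i),y_i)$ on $\R$
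\STATE Set $\widehat R_t=\sum_Rw_t(R)R$ and $\pi_t(a\mid x)\propto\pref(a\mid x)\exp(\eta\widehat R_t(x,a))$
\STATE Observe $x_t$, play $a_t\sim\pi_t(\cdot\mid x_t)$, receive $r_t$, and draw $y_t\sim\Ber(r_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\texttt{RF-BGS} Algorithm.}
Algorithm~\ref{alg:rf} (Bayesian Greedy Sampling) plays the Gibbs policy of the posterior mean under a uniform prior. It rounds each reward to a bit, as in \citet{agrawal2012}, so the Bernoulli likelihood is correct for every reward law. It has no bonus and no tuning parameter. The guarantee below holds for each fixed $R^\star$.

\begin{theorem}[Horizon-Free Regret Bound for \texttt{RF-BGS}]\label{thm:rf}
Under Assumption~\ref{as:r}, for all $\eta>0$ and $T\ge1$,
\[
\E\,\Reg_{\rm RF}(T)\le10\,\frac{e^\eta-1-\eta}{\eta\log(e^2+\eta)}\,\log N_\R .
\]
Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,
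\[
\sup_{T\ge1}\Reg_{\rm RF}(T)\le10\,\frac{e^\eta-1-\eta}{\eta}\left(\frac{\log N_\R}{\log(e^2+\eta)}+\log\frac1\delta\right).
\]
\end{theorem}

Both logarithms of $T$ in \eqref{eq:old} are gone. For large $\eta$, the coefficient of $\log N_\R$ is also smaller by a factor of order $\eta^2e^\eta\log\eta$. The proof is unchanged if $d$ is replaced in each round by a distribution that an adversary chooses from the past.

\paragraph{Proof Sketch of Theorem~\ref{thm:rf}.}
The factor $e^{2\eta}$ in \eqref{eq:old} is the price of a change of measure between two Gibbs policies. We avoid it by working under the played policy throughout.

\paragraph{Step 1: On-policy regret decomposition.}
Fix a context, with true score $r$ and estimate $f$, and let $\Delta=r-f$. Then
\[
\eta\,g_r(\pi_f)=\log\E_{\pi_f}e^{\eta\Delta}-\eta\,\E_{\pi_f}\Delta\le\E_{\pi_f}\psi(\eta\Delta).
\]
For $\Delta\le0$, this gives the quadratic bound used in optimistic analyses \citep{zhao2025,hong2026}. A greedy algorithm must also pay for $\Delta>0$.

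\paragraph{Step 2: From regret to information.}
We show that $\psi(\eta(r-f))\le10\,\psi(\eta)D_\lambda(r,f)$. For large $\eta$, the left side is comparable to $\psi(\eta)$ only if $f$ is near $0$ and $r$ is near $1$. A single observation is then very informative, which is the source of the factor $1/\log\eta$.

\paragraph{Step 3: Summation over time.}
The predictive likelihoods of a Bayesian mixture telescope. As a result, the divergences $D_\lambda$ sum over all rounds to at most $\lambda\log N_\R$ in expectation.

\paragraph{Minimax Optimality.}
Every factor in the expected bound of Theorem~\ref{thm:rf} is necessary, and \texttt{RF-BGS} is optimal at short horizons as well.

\begin{theorem}[Minimax Regret under Reward Feedback]\label{thm:minimax}
For all $\eta>0$ and all integers $T\ge1$ and $N\ge e^{2\eta}$,
\[
\MM_{\rm RF}(\eta,N,T)\asymp\frac T\eta\log\left(1+\frac{e^\eta-1-\eta}{\log(e^2+\eta)}\min\Big\{1,\frac{\log N}T\Big\}\right),
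\]
and \texttt{RF-BGS} attains this rate. For $T\ge e^\eta\log N$, the rate is of order $\kappa\eta^{-1}\log N$.
\end{theorem}

The hard instance has $B$ batches of $M\asymp1+\eta$ actions. In one unknown batch, a single action has reward $1$ and the others have reward $0$. An unknown coordinate of the context names that action. In all other batches, every action has mean $1/M$, so the special batch looks ordinary until the coordinate is found. One observation carries about $(\log M)/M$ nats, and testing a batch takes about $\log N$ nats. The learner therefore stays uninformed for about $BM\log N/\log M$ rounds. For $B\asymp e^\eta$, each of these rounds costs about $\psi(\eta)/(\eta BM)$.

\paragraph{The Exact Rate of \texttt{RF-GS}.}
The algorithm \texttt{RF-GS} of \citet{wang2026} plays the Gibbs policy of an arbitrary $\widehat R_t\in\arg\min_{R\in\R}\sum_{i<t}(R(x_i,a_i)-r_i)^2$. It needs only an LS oracle, whereas \texttt{RF-BGS} keeps a weight for every model. Its own rate is therefore of interest.

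\begin{theorem}[Tight Regret Bound for \texttt{RF-GS}]\label{thm:ls}
Let $\eta>0$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:r} hold, let $\delta\in(0,1)$, and put $L=\log(eN_\R/\delta)$. With probability at least $1-\delta$, for all $T\ge1$, \texttt{RF-GS} satisfies
\[
\Reg_{\rm RF}(T)\lesssim(e^\eta-1)\,L\,\log\Big(1+\frac T{e^\eta L}\Big).
\]
\item[(b)] If $N\ge(4e^\eta\log_2(2T))^2$, there are a realizable instance with $N_\R\le N$ and a fixed order for breaking ties such that \texttt{RF-GS} satisfies
\[
\E\,\Reg_{\rm RF}(T)\gtrsim(e^\eta-1)\log N\,\log\Big(1+\frac T{e^\eta\log N}\Big).
\]
\end{enumerate}
\end{theorem}

The LS estimate is accurate only under past policies, and a single past policy can undersample an action by a factor close to $e^{2\eta}$. The proof of (a) shows that this cannot persist over a block of rounds, except at contexts where the estimates have already accumulated a large error on past data.

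\paragraph{Trade-offs Between Greedy Sampling and UCB Exploration.}
The optimistic algorithm of \citet{zhao2025} has regret $O(\eta\,d_{\rm RF}\log(N_\R T/\delta))$, where $d_{\rm RF}$ is their eluder dimension. The bound \eqref{eq:old} is better when $d_{\rm RF}\gtrsim e^{2\eta}\log T$. In expectation, Theorem~\ref{thm:rf} lowers this threshold to $d_{\rm RF}\gtrsim\kappa/\eta^2$, which is a constant for $\eta\le1$. By Theorem~\ref{thm:minimax}, explicit exploration can improve the rate for large classes only by using structure beyond their size. Some condition relating $N$ to $\eta$ is needed for this conclusion. Indeed, $d_{\rm RF}=O(N^2\log T)$, so for fixed $N$ and $T\approx e^\eta$ optimism has regret polynomial in $\eta$.

\section{KL-Regularized Contextual Bandits with Preference Feedback}\label{sec:pf}

\begin{algorithm}[t]
\caption{\texttt{PF-BGS}}\label{alg:pf}
\begin{algorithmic}[1]
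\STATE \textbf{Input:} $\eta$, $\pref$, and $\mathcal P$ or $\R$
\FOR{$t=1,2,\dots$}
\IF{\textbf{GP model}}
\STATE Form the probability weights $w_t(P)\propto\prod_{i<t}\ell(P(x_i,a_i^1,a_i^2),y_i)$
\STATE Let $\pi_t$ be the equilibrium policy of $\widehat P_t=\sum_Pw_t(P)P$
\ELSIF{\textbf{BT model}}
\STATE Form the probability weights $w_t(R)\propto\prod_{i<t}\ell\big(\sigma(R(x_i,a_i^1)-R(x_i,a_i^2)),y_i\big)^{1/2}$
\STATE Let $\pi_t$ be the Gibbs policy of $\widehat R_t=\sum_Rw_t(R)R$
\ENDIF
\STATE Observe $x_t$, and independently draw $a_t^1\sim\pi_t(\cdot\mid x_t)$ and $a_t^2\sim\frac12(\pi_t+\pref)(\cdot\mid x_t)$
\STATE Observe $y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\texttt{PF-BGS} Algorithm.}
Algorithm~\ref{alg:pf} makes two changes to the greedy algorithm of \citet{wu2025}. It replaces the maximum likelihood estimate by a weighted mean, and it draws the second action from an equal mixture of $\pi_t$ and $\pref$ instead of from $\pref$.

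\subsection{General Preference Model}

\begin{theorem}[Minimax Regret under the General Preference Model]\label{thm:gp}
Under Assumption~\ref{as:p}, with probability at least $1-\delta$, \texttt{PF-BGS} satisfies
\[
\sup_{T\ge1}\Reg_{\rm GP}(T)\lesssim\frac{e^\eta-1-\eta}{\eta(1+\eta)}\left(\frac{\log N_{\mathcal P}}{\log(e^2+\eta)}+\log\frac1\delta\right).
\]
The same bound without $\log(1/\delta)$ holds in expectation. If $N\ge e^{2\eta}$ and $T\ge(1+\eta)e^\eta\log N$, then
\[
\MM_{\rm GP}(\eta,N,T)\asymp\frac{e^\eta-1-\eta}{\eta(1+\eta)\log(e^2+\eta)}\,\log N.
\]
\end{theorem}

The GP model had the largest of the three bounds in \citet{wang2026}, yet it has the smallest minimax regret. The reason is reciprocity. Under any policy $\pi$, the actions that beat $\pi$ with probability at most $s$ have mass at most $2s$. This forces the normalizer of an equilibrium policy to be at least $\eta/2$, which saves a factor $\eta$ over RF.

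\subsection{Bradley--Terry Model}

\begin{theorem}[Minimax Regret under the Bradley--Terry Model]\label{thm:bt}
Under Assumption~\ref{as:r}, with probability at least $1-\delta$, \texttt{PF-BGS} satisfies
\[
\sup_{T\ge1}\Reg_{\rm BT}(T)\lesssim\frac{e^\eta-1-\eta}{\eta}\Big(\log N_\R+\log\frac1\delta\Big).
\]
The same bound without $\log(1/\delta)$ holds in expectation. If $N\ge e^{2\eta}$ and $T\ge(1+\eta)e^\eta\log N$, then
\[
\MM_{\rm BT}(\eta,N,T)\asymp\frac{e^\eta-1-\eta}{\eta}\,\log N.
\]
\end{theorem}

BT probabilities stay away from $0$ and $1$, so no single comparison is very informative. This is why the factor $1/\log\eta$ is absent.

\section{Conclusion}

For model classes of size at least $e^{2\eta}$, greedy sampling from a weighted mean of the models attains the minimax regret under all three kinds of feedback, and its regret stays bounded as the horizon grows. The exponential factor in the optimal rate is $e^\eta$. The growth with $T$ in earlier work is a real feature of least-squares sampling, and averaging removes it. We have not determined the minimax rate for $N<e^{2\eta}$, or the short-horizon rates under PF. We also leave open whether the optimal rates can be reached with only an LS oracle.

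\clearpage
\appendix

\section{Notations}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$\psi(z),\ \lambda,\ \kappa$ & $e^z-1-z$, \ $1/\log(e^2+\eta)$, \ $\lambda\psi(\eta)$\\
$\ell,\ D_\alpha$ & Bernoulli likelihood and divergence\\
$r,\ f$ & True and estimated scores at a fixed context\\
$\pi_f,\ Z_f$ & Gibbs policy of $f$ and its normalizer\\
$g_r(\pi)$ & Regret at a fixed context, $\eta^{-1}\KL(\pi,\pi_r)$\\
$\E_{t-1}$ & Expectation given the history before round $t$\\
$B,\ M$ & Number and size of the batches in the lower bounds\\
\bottomrule
\end{tabular}
\end{center}

The elementary facts about $\psi$ and $D_\alpha$ that we use are collected in Lemmas~\ref{lem:psi} and~\ref{lem:D} of Appendix~\ref{app:aux}.

\section{Useful Properties of Gibbs Policies}

Let $r,f:\A\to[0,1]$ and $\Delta=r-f$.

\begin{itemize}
\item \textbf{Boundedness.} We have $\pi_f/\pi_r=e^{-\eta\Delta}Z_r/Z_f\le e^{2\eta}$. Hence $g_r(\pi_f)\le2$.

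\item \textbf{On-policy representation.} Let $\bar\Delta=\E_{\pi_f}\Delta$ and $\omega=\E_{\pi_f}\psi(\eta\Delta)$. Since $Z_r/Z_f=\E_{\pi_f}e^{\eta\Delta}$,
\begin{equation}\label{eq:identity}
\eta\,g_r(\pi_f)=\log\E_{\pi_f}e^{\eta(\Delta-\bar\Delta)}=\log(1+\omega+\eta\bar\Delta)-\eta\bar\Delta .
\end{equation}
It follows that
\begin{equation}\label{eq:onpolicy}
\eta\,g_r(\pi_f)\le\omega\qquad\text{and}\qquad\eta\,g_r(\pi_f)\le\log(1+\omega)+\eta|\bar\Delta| .
\end{equation}
The first bound uses $\log(1+z)\le z$. The second uses $\log(1+\omega+z)\le\log(1+\omega)+\max\{z,0\}$.

\item \textbf{Hellinger bound.} If $\eta\ge1$, then
\begin{equation}\label{eq:hellinger}
g_r(\pi_f)\le32\,\E_{\pi_r}\big(e^{\eta(f-r)/2}-1\big)^2 .
\end{equation}
This is a standard comparison \citep[cf.][]{birge1998}, and we include a proof. Let $s=\sqrt{\pi_f/\pi_r}\le e^\eta$, so that $\KL(\pi_f,\pi_r)=\E_{\pi_r}[2s^2\log s-s^2+1]$. For $s\le2$, the inequality $\log s\le s-1$ bounds the integrand by $(2s+1)(s-1)^2\le5(s-1)^2$. For $s>2$, the integrand is at most $2\eta s^2\le8\eta(s-1)^2$. Thus $g_r(\pi_f)\le8\|s-1\|^2$ in $L^2(\pi_r)$. With $v=e^{\eta(f-r)/2}$, we have $s=v/\|v\|$ and $\|s-v\|=|\|v\|-1|\le\|v-1\|$. Hence $\|s-1\|\le2\|v-1\|$.

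\item \textbf{Regret in the preference game.} Fix a context and a distribution $\pi$, and let $r=P^\star(\cdot,\pi)$. Reciprocity gives $P^\star(\pi,\pi')=1-\E_{\pi'}r$ and $\E_\pi r=\frac12$. By \eqref{eq:g}, the minimum of the payoff over $\pi'$ is $1-\eta^{-1}\log Z_r-\eta^{-1}\KL(\pi,\pref)$. Therefore, as observed by \citet{wang2026},
\begin{equation}\label{eq:gpregret}
\text{the GP regret of $\pi$ at this context is }g_r(\pi),\quad\text{where }r=P^\star(\cdot,\pi).
\end{equation}
\end{itemize}

\section{Proofs for Section~\ref{sec:rf}}

\subsection{Proof of Theorem~\ref{thm:rf}}

We use two lemmas. The first compares regret with information. The second is a form of the classical guarantees for Bayesian and tempered posteriors \citep{cesa2006,zhang2006}.

\begin{lemma}[Regret--Information Inequality]\label{lem:point}
For all $\eta>0$ and $r,f\in[0,1]$,
\[
\psi(\eta(r-f))\le10\,\psi(\eta)D_\lambda(r,f).
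\]
If $\eta>10^4$, then moreover:
\begin{enumerate}
\item[(i)] $r-f\le1-\eta^{-1/2}$ implies $\psi(\eta(r-f))\le\eta^{-1}\psi(\eta)D_\lambda(r,f)$;
\item[(ii)] $r-f>1-\eta^{-1/2}$ implies $D_\lambda(r,f)\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Cumulative Prediction Error]\label{lem:online}
Let $\mathcal F$ be an indexed family of $N$ functions with values in $[0,1]$, and let $F^\star\in\mathcal F$. Suppose that the inputs $z_t$ are generated adaptively, and that $y_t\sim\Ber(F^\star(z_t))$ given the past and $z_t$.
\begin{enumerate}
\item[(a)] Let $w_t(F)\propto\prod_{i<t}\ell(F(z_i),y_i)$, $\widehat F_t=\sum_Fw_t(F)F$ and $\alpha\in(0,1)$. Then
\[
S:=\sum_{t\ge1}\E_{t-1}D_\alpha(F^\star(z_t),\widehat F_t(z_t))\quad\text{satisfies}\quad\E e^S\le N^\alpha .
\]
\item[(b)] Let $w_t(F)\propto\prod_{i<t}\ell(F(z_i),y_i)^{1/2}$. Then
\[
S:=\sum_{t\ge1}\E_{t-1}\sum_Fw_t(F)D_{1/2}(F^\star(z_t),F(z_t))\quad\text{satisfies}\quad\E e^S\le N .
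\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rf}]
Let $z_t=(x_t,a_t)$. Given the past and $z_t$, the bit $y_t$ has law $\Ber(R^\star(z_t))$. By \eqref{eq:onpolicy} and Lemma~\ref{lem:point}, the regret of round $t$ is at most
\[
\eta^{-1}\E_{t-1}\psi\big(\eta(R^\star-\widehat R_t)(z_t)\big)\le10\,\eta^{-1}\psi(\eta)\,\E_{t-1}D_\lambda\big(R^\star(z_t),\widehat R_t(z_t)\big).
\]
Hence $\sup_T\Reg_{\rm RF}(T)\le10\,\eta^{-1}\psi(\eta)S$, with $S$ as in Lemma~\ref{lem:online}(a) for $\alpha=\lambda$. Jensen's inequality gives $\E S\le\lambda\log N_\R$. Markov's inequality gives $S\le\lambda\log N_\R+\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:point} and~\ref{lem:online}}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Write $\Delta=r-f$ and $D=D_\lambda(r,f)$. Lemma~\ref{lem:D} gives $\Delta^2\le D/\lambda$. If $\eta\le10^4$, then $1/\lambda\le10$, so Lemma~\ref{lem:psi}(a) gives $\psi(\eta\Delta)\le\psi(\eta)\Delta^2\le10\,\psi(\eta)D$.

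Now let $\eta>10^4$ and $s=\eta^{-1/2}<0.01$. In case (i), Lemma~\ref{lem:psi}(a,c) gives
\[
\psi(\eta\Delta)\le\frac{\psi(\eta(1-s))}{(1-s)^2}\Delta^2\le2e^{\eta-\sqrt\eta}\Delta^2\le8e^{-\sqrt\eta}\log(e^2+\eta)\,\psi(\eta)D\le\frac{\psi(\eta)}\eta D .
\]
In case (ii), both $f$ and $1-r$ are less than $s$, so $D\ge1-s^\lambda-s^{1-\lambda}$. Here $s^{1-\lambda}\le\sqrt s\le0.1$ and $s^\lambda=\exp(-\frac12\lambda\log\eta)\le e^{-0.49}<0.62$. Thus $D\ge1/4$, and $\psi(\eta\Delta)\le\psi(\eta)\le4\psi(\eta)D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
Almost surely $\ell(F^\star(z_t),y_t)>0$ for all $t$. So the weights and the ratios $\rho_t(F):=\ell(F(z_t),y_t)/\ell(F^\star(z_t),y_t)$ are well defined. Put
\[
\xi_t=\Big(\sum_Fw_t(F)\rho_t(F)\Big)^\alpha\ \text{ in (a)},\qquad\xi_t=\sum_Fw_t(F)\rho_t(F)^{1/2}\ \text{ in (b)}.
\]
Let $s_t$ be the $t$-th term of $S$. Since $\ell$ is affine in its first argument, averaging over $y_t$ gives $\E_{t-1}\xi_t=1-s_t\le e^{-s_t}$ in both cases. Hence $\E\prod_{t\le T}\xi_te^{s_t}\le1$.

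The product $\prod_{t\le T}\xi_t$ telescopes. In (a) it equals $(N^{-1}\sum_F\prod_{t\le T}\rho_t(F))^\alpha$, and in (b) it equals $N^{-1}\sum_F\prod_{t\le T}\rho_t(F)^{1/2}$. Keeping only the term $F=F^\star$ bounds it below by $N^{-\alpha}$ and $N^{-1}$, respectively. Monotone convergence as $T\to\infty$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

One lemma supplies the lower bounds for all three feedback models. A \emph{query} is an action under RF and a pair of actions under PF.

\begin{definition}[Batch Family]\label{def:batch}
Consider context-free models indexed by $(u,m)\in[B]\times[M]$. Model $(u,m)$ answers a query $q$ in a finite set $\Q$ with a $\Ber(p_{u,m}(q))$ bit, and it assigns regret $g_{u,m}(\pi)\ge0$ to an action distribution $\pi$. Each query is declared to \emph{touch} at most two batches $u\in[B]$. Given null means $p_0(q)\in(0,1)$, write $\rho_{u,m}(q,y):=\ell(p_{u,m}(q),y)/\ell(p_0(q),y)$. The models form an \emph{$(h,\gamma)$-family} if the following hold.
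\begin{enumerate}
\item[(B1)] For all $u$ and $q$, $\frac1M\sum_mp_{u,m}(q)=p_0(q)$. If $q$ does not touch $u$, then $p_{u,m}(q)=p_0(q)$ for all $m$.
\item[(B2)] There are costs $c(q,y)\ge1/M$ such that, for all $u,q,y$,
\[
\frac1M\sum_m\rho_{u,m}(q,y)^2\le e^{c(q,y)}\qquad\text{and}\qquad\E_{y'\sim\Ber(p_0(q))}c(q,y')\le h.
\]
\item[(B3)] For every $\pi$ and every $U\subseteq[B]$ with $|U|\ge B/2$, we have $\frac1{|U|M}\sum_{u\in U}\sum_mg_{u,m}(\pi)\ge\gamma$.
\end{enumerate}
\end{definition}

\begin{lemma}[Hidden-Batch Lower Bound]\label{lem:batch}
There is a universal $N_0$ with the following property. Let $N\ge N_0$, and take an $(h,\gamma)$-family with $B\le N^{2/3}$, $M\le\log N$ and $|\Q|\le N^2$. Let $n=\lfloor N^{1/3}\rfloor$, and let $d$ be uniform on $\X=[M]^n$. For $(u,v)\in[B]\times[n]$, let hypothesis $(u,v)$ use model $(u,x(v))$ at context $x$. There are at most $N$ hypotheses. If
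\[
T\le\min\Big\{N,\frac{B\log N}{64h}\Big\},
\]
then every learner has expected regret at least $T\gamma/8$ under one of them.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $L=\log N$, and let $\Phi(T)=T\eta^{-1}\log(1+\kappa\min\{1,L/T\})$ be the claimed rate. Comparing the limits $\eta\to0$ and $\eta\to\infty$ shows that
\begin{equation}\label{eq:logs}
\log(1+\kappa)\asymp\log\Big(1+\frac{\psi(\eta)}{1+\eta}\Big)\asymp\min\{\eta,\eta^2\}.
\end{equation}

\emph{Upper bound.} Let $\tau=T/L$. By \eqref{eq:onpolicy} and boundedness, each round costs at most $\min\{\psi(\eta)/\eta,2\}\le2\min\{\eta,1\}$. With \eqref{eq:logs}, this settles the case $\tau\le1$. If $\tau\ge\max\{1,\kappa\}$, then $\Phi(T)\ge\kappa L/(2\eta)$, and Theorem~\ref{thm:rf} applies.

It remains to treat $1<\tau<\kappa$, which forces $\eta>1$. Let $\Delta_t=(R^\star-\widehat R_t)(x_t,a_t)$. Lemmas~\ref{lem:point}, \ref{lem:online} and~\ref{lem:D} give
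\[
\sum_t\E\,\psi(\eta\Delta_t)\le10\kappa L,\qquad\sum_t\E\Delta_t^2\le L.
\]
The second bound in \eqref{eq:onpolicy}, together with Jensen's inequality and Cauchy--Schwarz, yields
\[
\E\,\Reg_{\rm RF}(T)\le\frac T\eta\log\Big(1+\frac{10\kappa}\tau\Big)+\frac T{\sqrt\tau}.
\]
The first term is at most $10\,\Phi(T)$. Since $\log(1+\kappa/\tau)\ge\log2$, we also have
\[
\eta\lesssim\log(1+\kappa)\le\log(1+\kappa/\tau)+\log\tau\lesssim\sqrt\tau\,\log(1+\kappa/\tau).
\]
So the second term is $O(\Phi(T))$ too.

\emph{A batch family.} For $B\ge1$ and $M\ge2$, put $p=1/M$. Let $\A=\Q=[B]\times[M]$ with $\pref$ uniform, and let the action $(u',m')$ touch batch $u'$. Rewards are Bernoulli with means
\begin{equation}\label{eq:family}
R_{u,m}(u',m')=\begin{cases}\one\{m'=m\},&u'=u,\\ p,&u'\ne u.\end{cases}
\end{equation}
Condition (B1) holds with $p_0\equiv p$. Condition (B2) holds with $c(q,1)=\log M$, $c(q,0)=-\log(1-p)$ and $h=p\log(eM)\le1$. For $z\ge0$, define the increasing function
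\[
A(z):=pe^{(1-p)z}+(1-p)e^{-pz}-1=p\,\psi((1-p)z)+(1-p)\,\psi(-pz).
\]
Every model has normalizer $e^{\eta p}(1+A(\eta)/B)$, and the average of $R_{u,m}$ over $m$ is the constant $p$. Dropping the nonnegative KL term in \eqref{eq:g} gives (B3) with
\[
\gamma=\eta^{-1}\log(1+A(\eta)/B).
\]

Our default choice is $M=M_\eta:=\max\{2,\lceil\eta/5\rceil\}\asymp1+\eta$, for which $\eta p\le5$. The number $(1-p)(1-\frac32p)$ is at least $\max\{\frac18,1-\frac52p\}$, so Lemma~\ref{lem:psi}(b) gives
\begin{equation}\label{eq:A}
e^\eta\ge A(\eta)\ge A\big((1-\tfrac32p)\eta\big)\gtrsim\psi(\eta)/M .
\end{equation}

\emph{Lower bound for large $N$.} First let $T\le T_0:=\lceil e^\eta L\rceil$. Take $M=M_\eta$ and $B=\lceil64Th/L\rceil$. Since $e^\eta\le\sqrt N$, we have $B\le129\sqrt N$. All conditions of Lemma~\ref{lem:batch} therefore hold once $N$ exceeds a universal constant. If $B=1$, then $\eta\gamma\gtrsim\log(1+\kappa)$ by \eqref{eq:logs} and \eqref{eq:A}. If $B\ge2$, then $B\le128Th/L$, and
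\[
\frac{A(\eta)}B\gtrsim\frac{\psi(\eta)L}{T\log(eM)}\gtrsim\frac{\kappa L}T .
\]
In both cases $T\gamma\gtrsim\Phi(T)$, because $\log(1+cz)\ge c\log(1+z)$ for $c\in[0,1]$ and $z\ge0$. For $T>T_0$, regret is nondecreasing in $T$, and $\Phi(T)\le\kappa L/\eta\le2\Phi(T_0)$.

\emph{Lower bound for bounded $N$.} If $N$ is below a universal constant, then so is $\eta\le\frac12\log N$, and $\Phi(T)\le\kappa L/\eta\lesssim\eta$. Also $N\ge2$. Use a single context and the two models with $B=1$ and $M=2$. By (B3), the first round alone costs at least $\gamma=\eta^{-1}\log\cosh(\eta/2)\gtrsim\eta$ on average over the two models.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:batch}}

\begin{proof}
Fix a learner and a round $t\le T$. Let $\mathbb P_0$ be the law of the interaction when each query $q$ is answered by $\Ber(p_0(q))$. Under hypothesis $(u,v)$, the joint law of the learner's randomness, the first $t-1$ rounds and $x_t$ has density $\prod_{i<t}\rho_{u,x_i(v)}(q_i,y_i)$ with respect to $\mathbb P_0$. The expected regret of round $t$, averaged over the hypotheses, is therefore
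\begin{equation}\label{eq:bayes}
\E_0\Big[\frac1{BM}\sum_{u,m}\Lambda(u,m)\,g_{u,m}\big(\pi_t(\cdot\mid x_t)\big)\Big],
\end{equation}
where
\[
\Lambda(u,m):=\frac Mn\sum_{v=1}^n\one\{x_t(v)=m\}\prod_{i<t}\rho_{u,x_i(v)}(q_i,y_i).
\]
By (B1), only the rounds whose query touches $u$ contribute to the product. Put $\beta=\frac14\log N$.

\emph{Step 1: An event that depends only on the contexts.} A \emph{record} is a set $I\subseteq[t-1]$ together with pairs $(q_i,y_i)_{i\in I}$ of total cost at most $\beta$. Each cost is at least $1/M$, so there are at most $(1+2T|\Q|)^{\beta M}$ records. Fix a record and a pair $(u,m)$, and consider
\[
X_v=M\one\{x_t(v)=m\}\prod_{i\in I}\rho_{u,x_i(v)}(q_i,y_i),\qquad v\in[n].
\]
The coordinates $x_i(v)$ are independent and uniform. So the $X_v$ are i.i.d.\ and nonnegative, with mean $1$ by (B1) and second moment at most $Me^\beta$ by (B2).

Let $E_1$ be the event that $\frac1n\sum_vX_v\ge\frac12$ for all records and all $(u,m)$. Lemma~\ref{lem:tail} and a union bound give
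\[
\mathbb P_0(E_1^c)\le BM(1+2T|\Q|)^{\beta M}\exp\Big(-\frac n{8Me^\beta}\Big)\le\exp\Big(O(\log^3N)-\frac{N^{1/12}}{16\log N}\Big).
\]
This is at most $1/4$ for $N\ge N_0$. Since $E_1$ covers all records at once, it also covers those that the learner produces adaptively.

\emph{Step 2: Most batches have low cost.} Call $u$ \emph{light} if the observations before round $t$ that touch $u$ have total cost at most $\beta$. The sum of these totals over $u$ has $\mathbb P_0$-expectation at most $2Th\le B\beta/8$. If fewer than $B/2$ batches are light, the sum exceeds $B\beta/2$. By Markov's inequality, the event $E_2$ that at least $B/2$ batches are light has probability at least $3/4$.

\emph{Step 3: Conclusion.} On $E_1\cap E_2$, we have $\Lambda(u,m)\ge\frac12$ for every light $u$ and every $m$. All terms in \eqref{eq:bayes} are nonnegative. Applying (B3) to the set of light batches bounds the integrand below by $\gamma/4$ on this event. Since $\mathbb P_0(E_1\cap E_2)\ge\frac12$, the quantity \eqref{eq:bayes} is at least $\gamma/8$. Summing over $t$ proves the lemma.
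\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}

Part (a) uses two lemmas. The first is a time-uniform version of the prediction error bound in \citet{wang2026}. The second is deterministic and replaces their change of measure.

\begin{lemma}[LS Error under Past Policies]\label{lem:ls}
With probability at least $1-\delta$, for all $t\ge1$,
\[
\sum_{i<t}\E_{x\sim d,\,a\sim\pi_i}\big(\widehat R_t(x,a)-R^\star(x,a)\big)^2\le3\log(N_\R/\delta).
\]
\end{lemma}

\begin{lemma}[Regret over a Block]\label{lem:block}
Let $\eta\ge1$, let $n\ge16e^\eta$ be an integer, and let $r,f_1,\dots,f_{4n}:\A\to[0,1]$. Put $\pi_t=\pi_{f_t}$, $\varepsilon_t=f_t-r$, and
\[
V_t(a)=\sum_{i<t}\pi_i(a),\qquad W(a)=\sum_{t=1}^{4n}V_t(a)\varepsilon_t(a)^2,\qquad W=\sum_aW(a).
\]
Then $\sum_{t=2n+1}^{4n}g_r(\pi_t)\lesssim e^\eta W/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ls}(a)]
Let the algorithm run indefinitely, and work on the event of Lemma~\ref{lem:ls}.

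Suppose that $\eta<1$. By \eqref{eq:onpolicy} and Lemma~\ref{lem:psi}(a), round $t$ costs at most $\eta\,\E_{x\sim d,\,a\sim\pi_t}(\widehat R_t-R^\star)^2$. Since $\pi_t\le e^2\pi_i$ for all $i$, this is at most $\eta\min\{1,3e^2L/(t-1)\}$. The sum over $t\le T$ is $O(\eta L\log(1+T/L))$, as required.

Suppose that $\eta\ge1$, and let $n_0=\lceil16e^\eta L\rceil$. For $n\ge n_0$, apply Lemma~\ref{lem:block} at each context $x$, with $r=R^\star(x,\cdot)$ and $f_t=\widehat R_t(x,\cdot)$. Lemma~\ref{lem:ls} gives $\E_{x\sim d}W\le12nL$. So the rounds in $(2n,4n]$ cost $O(e^\eta L)$ in total. The rounds up to $\min\{T,2n_0\}$ cost at most $2$ each. If $T>2n_0$, the remaining rounds are covered by $\lceil\log_2(T/(2n_0))\rceil$ blocks, with $n=n_0,2n_0,4n_0,\dots$. In either case, the total is $O(e^\eta L\log(1+T/(e^\eta L)))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}(b)]
Let $B=\lceil e^\eta\rceil$, $H=\lceil\log_2(2T)\rceil$ and $k=\lfloor\log_{16}N\rfloor\ge1$. The contexts are $0,\dots,H$, with $d(j)=2^{-j}$ for $j\ge1$ and $d(0)=2^{-H}$. The actions form $B$ batches of size $2k$, and $\pref$ is uniform. All rewards are $0$, and $R^\star\equiv0$.

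For each $j\in[H]$ and each set $S$ of $k$ actions within one batch, the class also contains
\[
R_{j,S}(x,a)=\one\{x=j,\ a\in S\}.
\]
The class has at most $HB4^k\le N$ members. Ties are broken in favor of smaller $j$, with $R^\star$ last.

We first bound the regret of using $R_{j,S}$. Let $p=\pref(S)=1/(2B)$ and $K(s)=\log(1-p+pe^s)$. For $s\in[0,\eta]$ we have $pe^s\le\frac12$, so
\[
K''(s)=\frac{p(1-p)e^s}{(1-p+pe^s)^2}\ge\frac29pe^s.
\]
At context $j$, the Gibbs policy of $R_{j,S}$ therefore has regret
\[
\frac{\eta K'(\eta)-K(\eta)}\eta=\frac1\eta\int_0^\eta sK''(s)\,ds\ge\frac{2p}{9\eta}\cdot\frac\eta2(e^\eta-1)=\frac{e^\eta-1}{18B},
\]
where we used Chebyshev's integral inequality.

For $t\le T$, let $j_t$ be the least positive integer with $2^{-j_t}t\le Bk/2$. Then $j_t\le H$ and $2^{-j_t}\ge\frac14\min\{1,Bk/t\}$. By Markov's inequality, with probability at least $\frac12$, context $j_t$ occurs at most $Bk$ times before round $t$. In that case some batch has $k$ actions that were never played at context $j_t$, so some $R_{j_t,S}$ has zero loss. The algorithm then selects $R_{j,S'}$ for some $j\le j_t$. Consequently,
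\[
\E\,\Reg_{\rm RF}(T)\ge\frac{e^\eta-1}{144B}\sum_{t=1}^T\min\Big\{1,\frac{Bk}t\Big\}\ge\frac{(e^\eta-1)k}{144}\log\Big(1+\frac T{Bk}\Big).
\]
Finally, $k\asymp\log N$ and $Bk\le e^\eta\log N$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:ls} and~\ref{lem:block}}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Fix $R\in\R$. Let $z_i=(x_i,a_i)$, $\varepsilon_i=(R-R^\star)(z_i)$, and
\[
Y_i=(R(z_i)-r_i)^2-(R^\star(z_i)-r_i)^2=\varepsilon_i^2-2\varepsilon_i(r_i-R^\star(z_i)).
\]
Hoeffding's lemma gives $\E_{i-1}e^{-Y_i}\le\E_{i-1}e^{-\varepsilon_i^2/2}\le1-\frac13\E_{i-1}\varepsilon_i^2$. So $\exp\sum_{i<t}(\frac13\E_{i-1}\varepsilon_i^2-Y_i)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ it is at most $N_\R/\delta$ for all $t$ and all $R$. For $R=\widehat R_t$ we have $\sum_{i<t}Y_i\le0$, which gives the claim.
\end{proof}

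\begin{proof}[Proof of Lemma~\ref{lem:block}]
Recall that $\pi_t=\pi_re^{\eta\varepsilon_t}Z_r/Z_{f_t}$. Call round $t$ \emph{inflated} if $Z_{f_t}>2eZ_r$, and let $I$ be the set of inflated rounds in $[2n]$.

\emph{Step 1: Counting inflated rounds.} Let $t\in I$. Then $\E_{\pi_t}e^{-\eta\varepsilon_t}<1/(2e)$, so Markov's inequality gives $\pi_t(\varepsilon_t>1/\eta)\ge\frac12$. Also $\pi_t\le e^{\eta\varepsilon_t}\pi_r\le e^\eta\pi_r$. When $\varepsilon_t(a)>1/\eta$, Lemma~\ref{lem:psi}(a,c) sharpens this to
\begin{equation}\label{eq:inflated}
\pi_t(a)\le4\psi(\eta\varepsilon_t(a))\,\pi_r(a)\le4e^\eta\varepsilon_t(a)^2\,\pi_r(a).
\end{equation}
Fix $a$, and split $I$ according to whether $V_t(a)<n\pi_r(a)/16$. Over the rounds where this holds, the sum of $\pi_t(a)$ is at most $(n/16+e^\eta)\pi_r(a)\le n\pi_r(a)/8$, as one sees from the last such round. In the other rounds, substitute $\pi_r(a)\le16V_t(a)/n$ in \eqref{eq:inflated}. Summing over $a$ gives
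\[
\frac{|I|}2\le\sum_a\sum_{t\in I}\pi_t(a)\one\{\varepsilon_t(a)>1/\eta\}\le\frac n8+\frac{64e^\eta W}n .
\]
If $|I|>n/2$, then $n<512e^\eta W/n$, and the lemma follows from $g_r(\pi_t)\le2$. From now on, assume $|I|\le n/2$.

\emph{Step 2: Coverage from the other rounds.} Each of $[1,n]$ and $(n,2n]$ contains at least $n/2$ rounds that are not inflated. In such a round,
\begin{equation}\label{eq:normal}
\pi_i\ge\frac{e^{\eta\varepsilon_i}\pi_r}{2e}\ge\frac\mu{2e},\qquad\text{where }\mu:=\frac{\pref}{Z_r}.
\end{equation}
Hence $V_t\ge n\mu/(4e)$ for all $t>n$. By \eqref{eq:hellinger}, $g_r(\pi_t)\le32\sum_aG_t(a)$, where
\[
G_t:=\pi_r\,(e^{\eta\varepsilon_t/2}-1)^2=\mu\,(e^{\eta f_t/2}-e^{\eta r/2})^2\le e^\eta\mu .
\]
It suffices to prove that $\sum_{t=2n+1}^{4n}G_t(a)\lesssim e^\eta W(a)/n$ for each $a$.

\emph{Step 3: Actions that were often misestimated.} Suppose that $|\varepsilon_i(a)|\ge\frac14$ for at least $n/4$ rounds $i\in(n,2n]$. Those rounds give $W(a)\ge n^2\mu(a)/(256e)$. Therefore
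\[
\sum_{t=2n+1}^{4n}G_t(a)\le2ne^\eta\mu(a)\lesssim e^\eta W(a)/n.
\]

\emph{Step 4: The remaining actions.} Otherwise, at least $n/4$ rounds $i\in(n,2n]$ are not inflated and have $|\varepsilon_i(a)|<\frac14$. Fix $t>2n$. By \eqref{eq:normal}, $V_t(a)\ge ne^{-\eta/4}\pi_r(a)/(8e)$. If $|\varepsilon_t(a)|<\frac14$, then
\[
G_t(a)\le\tfrac14\eta^2e^{\eta/4}\varepsilon_t(a)^2\pi_r(a)\lesssim\frac{\eta^2e^{\eta/2}}nV_t(a)\varepsilon_t(a)^2\lesssim\frac{e^\eta}nV_t(a)\varepsilon_t(a)^2 .
\]
If $|\varepsilon_t(a)|\ge\frac14$, Step 2 gives $G_t(a)\le e^\eta\mu(a)\lesssim e^\eta V_t(a)\varepsilon_t(a)^2/n$ as well. Summing over $t$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:pf}}

\subsection{General Preference Model}

\begin{lemma}[Instantaneous Regret, General Preference Model]\label{lem:gp}
Fix a context. Let $\pi$ be the equilibrium policy of a reciprocal $\widehat P$, let $\nu=\frac12(\pi+\pref)$, and let $r=P^\star(\cdot,\pi)$. Then
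\[
g_r(\pi)\lesssim\frac{\psi(\eta)}{\eta(1+\eta)}\,\E_{a^1\sim\pi,\,a^2\sim\nu}D_\lambda\big(P^\star(a^1,a^2),\widehat P(a^1,a^2)\big).
\]
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:gp}}

\begin{proof}
\emph{Upper bound.} The mean $\widehat P_t$ is reciprocal. By \eqref{eq:gpregret} and Lemma~\ref{lem:gp},
\[
\sup_T\Reg_{\rm GP}(T)\lesssim\frac{\psi(\eta)}{\eta(1+\eta)}\,S,
\]
with $S$ as in Lemma~\ref{lem:online}(a) for $z_t=(x_t,a_t^1,a_t^2)$ and $\alpha=\lambda$. Jensen's and Markov's inequalities give the two claims.

\emph{A batch family.} Take $p=1/M$, $R_{u,m}$ and $A$ from Appendix~\ref{app:minimax}. Add an action $a_0$ to $[B]\times[M]$. For $a\ne a_0$, set
\[
P_{u,m}(a,a_0)=R_{u,m}(a),\qquad P_{u,m}(a_0,a)=1-R_{u,m}(a),
\]
and let all other entries be $\frac12$. The null model $P_0$ has $p$ in place of $R_{u,m}(a)$. A query touches $u$ if it pairs $a_0$ with an action of batch $u$.

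Up to flipping the answer, such a query is an RF query for \eqref{eq:family}. All other queries have likelihood ratio $1$, and we give them cost $1/M$. So (B1) and (B2) hold with $h=p\log(eM)$.

Let $\pi_0$ put mass $1-p$ on $a_0$ and spread mass $p$ uniformly over the other actions. Choose
\[
\pref(a)\propto\pi_0(a)\exp\big(-\eta(\tfrac12-p)\one\{a=a_0\}\big).
\]
Fix any $\pi$, and let $\theta=\pi(a_0)$. For $a\ne a_0$,
\[
P_0(a_0,\pi)-P_0(a,\pi)=\Big(\frac\theta2+(1-\theta)(1-p)\Big)-\Big(\theta p+\frac{1-\theta}2\Big)=\frac12-p .
\]
Thus the Gibbs policy of $P_0(\cdot,\pi)$ is $\pi_0$, whatever $\pi$ is.

Let $\zeta=(P_{u,m}-P_0)(\cdot,\pi)$. Then $\E_\pi\zeta=0$ by reciprocity, and $\zeta(a)=\theta(R_{u,m}(a)-p)$ for $a\ne a_0$. By \eqref{eq:gpregret} and concavity of the logarithm,
\begin{align*}
\eta\,g_{u,m}(\pi)&=\KL(\pi,\pi_0)+\log\E_{\pi_0}e^{\eta\zeta}\\
&=\KL(\pi,\pi_0)+\log\Big((1-p)e^{\eta\zeta(a_0)}+p\big(1+A(\theta\eta)/B\big)\Big)\\
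&\ge\KL(\pi,\pi_0)+(1-p)\eta\,\zeta(a_0)+p\log\big(1+A(\theta\eta)/B\big).
\end{align*}
The middle term averages to zero over $m$, and the other two terms are nonnegative. If $\theta<1-\frac32p$, Pinsker's inequality gives $\KL(\pi,\pi_0)\ge p^2/2$. Hence (B3) holds with
\[
\eta\gamma=\min\Big\{\frac{p^2}2,\ p\log\Big(1+\frac{A((1-\frac32p)\eta)}B\Big)\Big\}.
\]

\emph{Lower bound.} Take $M=M_\eta$, $B=\lceil e^\eta\rceil$ and $T_1=\lfloor B\log N/(64h)\rfloor$. Then $T_1\le(1+\eta)e^\eta\log N\le T$, and \eqref{eq:A} gives $\eta\gamma\gtrsim\psi(\eta)/(M^2B)$. Since $e^\eta\le\sqrt N$, Lemma~\ref{lem:batch} applies at horizon $T_1$ once $N$ exceeds a universal constant. It gives
\[
\MM_{\rm GP}(\eta,N,T)\gtrsim\frac{BM\log N}{\log(eM)}\cdot\frac{\psi(\eta)}{\eta M^2B}\asymp\frac{\kappa\log N}{\eta(1+\eta)} .
\]
For bounded $N$, the parameter $\eta$ is bounded and the claimed rate is $O(\eta)$. With one context, $B=1$ and $M=2$, we have $A(z)=\cosh(z/2)-1$, and the first round costs $\gamma\gtrsim\eta$.
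\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:gp}}

\begin{proof}
Let $f=\widehat P(\cdot,\pi)$, so that $\pi=\pi_f$. We first bound $Z_f$ by the counting argument of \citet{landau1953} for tournament scores. For $s\ge0$, let $S_s=\{a:f(a)\le s\}$. By reciprocity,
\[
s\,\pi(S_s)\ge\sum_{a\in S_s}\pi(a)f(a)\ge\sum_{a,a'\in S_s}\pi(a)\pi(a')\widehat P(a,a')=\tfrac12\pi(S_s)^2 .
\]
So $\pi(S_s)\le2s$, and
\[
\frac1{Z_f}=\E_\pi e^{-\eta f}=\int_0^\infty\eta e^{-\eta s}\pi(S_s)\,ds\le\frac2\eta .
\]

We claim that, for every $a$,
\begin{equation}\label{eq:gpclaim}
\pi(a)\,\psi\big(\eta(r(a)-f(a))\big)\lesssim\frac{\psi(\eta)}{1+\eta}\,\nu(a)\,D_\lambda(r(a),f(a)).
\end{equation}
If $\eta\le10^4$, or in case (i) of Lemma~\ref{lem:point}, this follows from that lemma and $\pi\le2\nu$. In case (ii), we have $D_\lambda\ge\frac14$, and the left side is at most
\[
\pi(a)e^{\eta(r(a)-f(a))}=\frac{\pref(a)e^{\eta r(a)}}{Z_f}\le\frac{4e^\eta}\eta\,\nu(a).
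\]
This proves \eqref{eq:gpclaim}.

By joint convexity, reciprocity and the symmetry in Lemma~\ref{lem:D},
\[
D_\lambda(r(a),f(a))\le\E_{a^1\sim\pi}D_\lambda\big(P^\star(a,a^1),\widehat P(a,a^1)\big)=\E_{a^1\sim\pi}D_\lambda\big(P^\star(a^1,a),\widehat P(a^1,a)\big).
\]
Sum \eqref{eq:gpclaim} over $a$ and apply \eqref{eq:onpolicy}.
\end{proof}

\subsection{Bradley--Terry Model}

Comparisons determine rewards only up to a shift, so the error must be centered. A centered error can be as large as $2$, which would cost $e^{2\eta}$ in a direct argument. The next lemma uses the reference samples to avoid this loss.

\begin{lemma}[Instantaneous Regret, Bradley--Terry Model]\label{lem:bt}
Let $r,f:\A\to[0,1]$, $\Delta=r-f$ and $\nu=\frac12(\pi_f+\pref)$. Then
\[
g_r(\pi_f)\lesssim\frac{\psi(\eta)}\eta\,\E_{a^1\sim\pi_f,\,a^2\sim\nu}\big(\Delta(a^1)-\Delta(a^2)\big)^2 .
\]
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:bt}}

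\begin{proof}
\emph{Upper bound.} For $z=(x,a^1,a^2)$, write $R[z]=R(x,a^1)-R(x,a^2)\in[-1,1]$. On this interval, $\sigma'\ge1/6$. Jensen's inequality and Lemma~\ref{lem:D} give
\[
\big(R^\star[z]-\widehat R_t[z]\big)^2\le\sum_Rw_t(R)\big(R^\star[z]-R[z]\big)^2\le72\sum_Rw_t(R)D_{1/2}\big(\sigma(R^\star[z]),\sigma(R[z])\big).
\]
By Lemma~\ref{lem:bt}, $\sup_T\Reg_{\rm BT}(T)\lesssim\eta^{-1}\psi(\eta)S$, with $S$ as in Lemma~\ref{lem:online}(b). Both upper bounds follow.

\emph{A batch family.} In \eqref{eq:family}, replace the reward $p=1/M$ outside batch $u$ by the solution $b$ of
\[
p\,\sigma(1-b)+(1-p)\,\sigma(-b)=\tfrac12 .
\]
The left side decreases in $b$ and exceeds $\frac12$ at $b=0$. At $b=p$ it equals
\[
\tfrac12+p\big(\sigma(1-p)-\tfrac12\big)-(1-p)\big(\sigma(p)-\tfrac12\big).
\]
This is at most $\frac12$, because $(\sigma(z)-\frac12)/z$ decreases on $(0,\infty)$. So $0<b\le p$, with $b=p$ when $M=2$.

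A pair touches the batches of its two actions, and we take $p_0\equiv\frac12$. If exactly one action of the pair lies in batch $u$, (B1) holds by the choice of $b$. If both do, it holds by symmetry. If neither does, the two rewards are equal.

As a function of $m$, the mean $p_{u,m}(q)$ is constant outside at most two values of $m$, so its variance is at most $2/M$. Hence $\frac1M\sum_m\rho_{u,m}(q,y)^2\le1+8/M$, and (B2) holds with $c\equiv h=8/M$.

Since $b\le p$, every normalizer is at least $e^{\eta b}(1+A(\eta)/B)$. For each action, the reward averaged over $u\in U$ and $m\in[M]$ is at most $b+(p-b)/|U|$. By \eqref{eq:g}, condition (B3) holds with
\[
\gamma=\frac1\eta\log\Big(1+\frac{A(\eta)}B\Big)-\frac{2(p-b)}B .
\]

\emph{Lower bound.} Take $M=M_\eta$ and $B=\lceil e^\eta\rceil\ge A(\eta)$. The first term of $\gamma$ is then at least $A(\eta)/(2\eta B)$. If $\eta\le10$, then $M=2$ and the second term vanishes. If $\eta>10$, then $3\le M\le\eta$, and
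\[
A(\eta)\ge p(e^{2\eta/3}-M)\ge8\eta p.
\]
In both cases, $\gamma\ge A(\eta)/(4\eta B)\gtrsim\psi(\eta)/(\eta MB)$.

Once $N$ exceeds a universal constant, Lemma~\ref{lem:batch} applies at horizon $T_1=\lfloor BM\log N/512\rfloor\le T$. It gives $\MM_{\rm BT}(\eta,N,T)\gtrsim\eta^{-1}\psi(\eta)\log N$. For bounded $N$, use one context with $B=1$ and $M=2$, exactly as in Appendix~\ref{app:minimax}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:bt}}

\begin{proof}
Let $X=\Delta-\E_{\pi_f}\Delta\in[-2,2]$. By Jensen's inequality, $X(a)^2\le\E_{a^1\sim\pi_f}(\Delta(a^1)-\Delta(a))^2$. So it suffices to prove that $\eta\,g_r(\pi_f)\lesssim\psi(\eta)\E_\nu X^2$. Since $\E_{\pi_f}X=0$, identity \eqref{eq:identity} gives
\[
\eta\,g_r(\pi_f)\le\E_{\pi_f}\psi(\eta X).
\]

If $\eta\le1$, Lemma~\ref{lem:psi}(a,b) gives $\psi(\eta X)\le\frac14\psi(2\eta)X^2\le e\,\psi(\eta)X^2$, which is enough.

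If $\eta>1$ and $\E_{\pref}X>1/\eta$, then
\[
\eta\,g_r(\pi_f)\le2\eta\le2\eta^3\,\E_{\pref}X^2\lesssim\psi(\eta)\,\E_\nu X^2 .
\]

Finally, let $\eta>1$ and $\E_{\pref}X\le1/\eta$. Since $\log Z_f\ge\eta\,\E_{\pref}f$,
\[
\pi_f(a)e^{\eta X(a)}\le\pref(a)\exp\big(\eta(r(a)-\E_{\pref}r+\E_{\pref}X)\big)\le e^{\eta+1}\pref(a).
\]
Use this bound where $X>1$, and use $\psi(\eta X)\le\psi(\eta)X^2$ where $X\le1$. We obtain
\[
\E_{\pi_f}\psi(\eta X)\le\psi(\eta)\,\E_{\pi_f}X^2+e^{\eta+1}\,\E_{\pref}X^2\lesssim\psi(\eta)\,\E_\nu X^2 .\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

The following facts are standard. Part (a) of the first is the inequality behind the bound of \citet{bennett1962}.

\begin{lemma}[Properties of $\psi$]\label{lem:psi}
\leavevmode
\begin{enumerate}
\item[(a)] The function $\psi(z)/z^2$ increases on $\mathbb R$. In particular, for $z\le1$ we have $\psi(\eta z)\le\psi(\eta)z^2$ and $\psi(z)\le z^2$.
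\item[(b)] For $z\ge0$ and $\theta\in[0,1]$, $\psi(\theta z)\ge\theta^2e^{-(1-\theta)z}\psi(z)$.
\item[(c)] For $z\ge1$, $e^z/4\le\psi(z)\le e^z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from $\psi(z)=z^2\int_0^1(1-s)e^{sz}\,ds$. Part (c) follows from $(1+z)e^{-z}\le2/e$ for $z\ge1$.
\end{proof}

\begin{lemma}[Properties of $D_\alpha$]\label{lem:D}
The function $D_\alpha$ is nonnegative and jointly convex, and $D_\alpha(r,f)=D_\alpha(1-r,1-f)$. For $\alpha\le\frac12$, we have $D_\alpha(r,f)\ge\alpha(r-f)^2$.
\end{lemma}

\begin{proof}
A weighted geometric mean is concave and is at most the weighted arithmetic mean. This gives convexity and nonnegativity, and the symmetry is immediate. The map $\alpha\mapsto D_\alpha(r,f)$ is concave and nonnegative on $(0,1)$, so $D_\alpha\ge2\alpha D_{1/2}$ for $\alpha\le\frac12$. By Cauchy--Schwarz,
\[
2D_{1/2}(r,f)=(\sqrt r-\sqrt f)^2+(\sqrt{1-r}-\sqrt{1-f})^2\ge(r-f)^2.\qedhere
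\]
\end{proof}

\begin{lemma}[Lower Tail; \citealp{maurer2003}]\label{lem:tail}
Let $X_1,\dots,X_n$ be i.i.d.\ and nonnegative, with $\E X_1=1$ and $\E X_1^2\le V$. Then
\[
\mathbb P\Big(\frac1n\sum_vX_v\le\frac12\Big)\le e^{-n/(8V)}.
\]
\end{lemma}

\begin{proof}
For $s\ge0$, $\E e^{-sX_1}\le1-s+s^2V/2\le e^{-s+s^2V/2}$. Apply Markov's inequality to $e^{-s\sum_vX_v}$ with $s=1/(2V)$.
\end{proof}

\end{document}
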